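\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\bB}{\mathbf B}
\newcommand{\eps}{\varepsilon}

\title{The Size of the Codimension in Finite Codimensional\\ Controllability for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the geometric optics condition, the reachable space of an internally controlled wave equation with a bounded real potential $a(t,x)$ has finite codimension. We estimate this codimension for $|a|\le M$, on a smooth bounded domain or a flat torus of dimension $N\ge2$. It is $O(M^N)$, and it is $O(M^{N-1}\log^3M)$ on the torus when $N\ge4$. Conversely, let the control region be contained in finitely many disjoint closed boxes with sides parallel to the axes. Then, for any control time, any $\eps>0$ and all large $M$, some real potential has codimension at least $M^{N-1-\eps}$. Two examples show that such regions can satisfy the geometric optics condition. Hence the codimension can be arbitrarily large in a fixed geometry, and $N-1$ is the optimal exponent on the torus when $N\ge4$.
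\end{abstract}

\section{Introduction}

When a linear control system is not exactly controllable, it is natural to ask how many directions are lost. Liu, L\"u and Zhang \cite{LLZ1,LLZ2} singled out the systems for which this number is finite. Their main example is the wave equation with a time-dependent potential. In this paper we study how large the number can be for that equation.

Let $N\ge2$ and $T>0$. Let $\Omega$ be either a bounded domain in $\R^N$ with smooth boundary $\Gamma$, or the torus $\T^N=(\R/2\pi\Z)^N$. In the second case boundary conditions are omitted and $H^1_0$ means $H^1$. Let $\omega\subset\Omega$ be open and nonempty, and put $Q=(0,T)\times\Omega$. For a real-valued $a\in L^\infty(Q)$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{tt}-\Delta y+a(t,x)y=\chi_\omega u&\mbox{ in }Q,\\
y=0&\mbox{ on }(0,T)\times\Gamma,\\
y(0)=y_t(0)=0&\mbox{ in }\Omega.
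\end{array}\right.
\end{equation}
Its reachable space is $\mathcal R_a=\{(y(T),y_t(T))\ |\ u\in L^2(Q)\}\subset H^1_0(\Omega)\times L^2(\Omega)$. The dual equation is
\begin{equation}\label{dual}
\psi_{tt}-\Delta\psi+a\psi=0\ \mbox{ in }Q,\qquad \psi=0\ \mbox{ on }(0,T)\times\Gamma,
\end{equation}
with Cauchy data in $L^2(\Omega)\times H^{-1}(\Omega)$.

\begin{definition}
A solution of \eqref{dual} is called invisible if it vanishes in $(0,T)\times\omega$. We write $\cN_a$ for the space of invisible solutions, and
$$
\kappa(a)=\dim\cN_a,\qquad \kappa_*(M)=\sup\big\{\kappa(a)\ \big|\ a\mbox{ real},\ |a|_{L^\infty(Q)}\le M\big\}.
$$
\end{definition}

By duality, $\kappa(a)$ is the codimension of the closure of $\mathcal R_a$.

Recall that $(\Omega,\omega,T)$ satisfies the geometric optics condition if every generalized ray meets $\omega$ at some time in $(0,T)$. As usual, this includes the assumption that rays have no contact of infinite order with $\Gamma$. By \cite{BLR}, the solutions $\phi$ of \eqref{dual} with $a=0$ then satisfy
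\begin{equation}\label{obs}
|(\phi(0),\phi_t(0))|_{L^2(\Omega)\times H^{-1}(\Omega)}\le C|\phi|_{L^2((0,T)\times\omega)}.
\end{equation}
A potential adds only a compact term to this estimate. Consequently $\mathcal R_a$ is closed and $\kappa(a)<\infty$ (\cite{LLZ1,LLZ2}).

The interest of this result comes from optimal control, where finite codimensionality yields Pontryagin's maximum principle under endpoint constraints (\cite{LY}). The value of $\kappa(a)$ has a direct meaning there. It is the number of independent linear conditions that a target must satisfy. For an LQ problem with a fixed endpoint, it is also the number of independent abnormal multipliers.

Whether $\kappa(a)$ always vanishes under the geometric optics condition was left open in \cite{LLZ1}. It was recently shown that it does not. Liao, L\"u, Zhang and Zheng \cite{LLZZ} constructed a real Gevrey potential with $\kappa(a)\ge1$; see also Filippas, Laurent and L\'eautaud \cite{FLL}. These works continue the nonuniqueness constructions of Kumano-go \cite{Ku} and Alinhac and Baouendi \cite{AB} (see also \cite{GS}). In such constructions one designs a function $\psi$ and then reads off the potential from the equation. This gives no way of making many prescribed functions solve the same equation. The dependence of observability constants on $|a|_{L^\infty}$ has been studied in detail (\cite{DZZ}), but we know of no estimate for the growth of $\kappa_*(M)$.

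\section{Main result}

By a box we mean a product of $N$ nondegenerate compact intervals, each shorter than $2\pi$ when $\Omega=\T^N$. Our result is the following.

\begin{theorem}\label{main}
Let $N\ge2$ and $T>0$.

{\bf (1)} If $(\Omega,\omega,T)$ satisfies the geometric optics condition, then
$$\kappa_*(M)\le CM^N,\qquad\forall\ M\ge2.$$

{\bf (2)} If in addition $\Omega=\T^N$ and $N\ge3$, then
$$\kappa_*(M)\le CM^{\max\{N-1,\,7/3\}}\log^3M,\qquad\forall\ M\ge2.$$

{\bf (3)} Suppose that $\omega$ is contained in a finite union of pairwise disjoint boxes in $\Omega$. Then for every $\eps>0$ and all sufficiently large $M$, there is a real $a\in C^2(\overline Q)$ such that
$$|a|_{L^\infty(Q)}\le M\qquad\mbox{and}\qquad\kappa(a)\ge M^{N-1-\eps}.$$
\end{theorem}

The constants $C$ depend only on $(\Omega,\omega,T)$. The next section shows that the hypotheses of the three assertions are compatible. Thus $N-1$ is the optimal exponent on $\T^N$ for $N\ge4$. We do not determine the optimal exponent for $N=2,3$, nor for domains with boundary.

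For $N\ge3$, the exponent $N-1$ exceeds the exponent $N/2$ that counts the bound states of a potential well of depth $M$. The reason is that a potential of size $M$ can act strongly on waves of frequency almost $M$. Assertion (2) expresses the fact that it can do so only near a resonant hypersurface in frequency space.

We prove (2) by summing an energy identity over an orthonormal family of invisible solutions. Each solution is stopped when it has been amplified by a fixed factor. The use of traces to bound a dimension is in the spirit of \cite{CFT}, and the Hilbert--Schmidt estimate that we need is of the type found in \cite{FLLS,CHP}.

The proof of (3) has three parts. First, a potential of von Neumann--Wigner type (\cite{vNW}) confines many waves away from $\omega$, up to a small leakage. Next, we make these waves linearly independent along every ray of two families. This allows a single scalar potential to emit and absorb arbitrary vector-valued beams on those rays. Finally, such beams are used to cancel the leakage of all the waves at once. This last part is an iteration in the manner of Nash \cite{Na}, written with two-phase profiles as in nonlinear geometric optics (\cite{JMR}). The use of tangential waves of increasing frequency goes back to \cite{Ku,AB}.

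\section{Two examples}

Both examples rest on an elementary lemma.

\begin{lemma}\label{bricks}
Let $K\subset\Omega$ be compact and $0<\ell<1$. There are finitely many pairwise disjoint boxes in $\Omega$ whose interiors meet every straight segment of length $\ell$ contained in $K$. They may be chosen to cover $K$ up to a set of arbitrarily small measure.
\end{lemma}

\begin{proof}
Cover $K$ by the interiors of boxes $D_1,\dots,D_m\subset\Omega$ of diameter less than $\rho=\ell/(4N)$, with no two faces in the same hyperplane. Cut $D_l$ along the hyperplanes of the faces of those $D_i$, $i<l$, which meet it. Keep the pieces that are not contained in an earlier $D_i$. The resulting boxes cover $K$ and have disjoint interiors. Their faces in any given hyperplane lie within distance $\rho$ of a single $D_i$, and hence in a set of diameter at most $3\rho$.

A segment in $K$ which misses all the interiors is covered by faces. It lies in at most $N-1$ of the hyperplanes and meets the others in finitely many points. So its length is at most $3(N-1)\rho<\ell$. The set of segments of length $\ell$ in $K$ is compact, so we may shrink all the boxes slightly.
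\end{proof}

\begin{proposition}
Let $\Omega=\T^N$, $N\ge4$ and $T>0$. There are open sets $\omega$, with complement of arbitrarily small measure, such that the geometric optics condition holds and
$$\lim_{M\to\infty}\frac{\log\kappa_*(M)}{\log M}=N-1.$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{bricks} with $K=\T^N$ and $\ell<T$. Let $\omega$ be the union of the interiors of the boxes, and use assertions (2) and (3).
\end{proof}

\begin{proposition}
For each $N\ge2$, there are a bounded domain $\Omega\subset\R^N$ with analytic boundary, an open set $\omega$ and $T_0>0$ with the following property. For every $T\ge T_0$ the geometric optics condition holds, and for every $\eps>0$,
$$M^{N-1-\eps}\le\kappa_*(M)\le CM^N\qquad\mbox{for all large }M.$$
\end{proposition}

\begin{proof}
By \cite[Theorem 2.1]{LLZZ}, there are a bounded domain $\Omega$ with analytic boundary and an open set $\omega_0\Subset\Omega$ which satisfy the geometric optics condition for some time. Let $K\subset\Omega$ be a compact neighborhood of $\overline{\omega_0}$. For small $\ell$, every ray meeting $\omega_0$ contains a segment of length $\ell$ in $K$. Choose $\omega$ by Lemma \ref{bricks}, and use assertions (1) and (3).
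\end{proof}

\section{Proof of the upper bounds}

In this section $|a|\le M$ and $M\ge2$.

\subsection{Proof of assertion (1)}

For $f\in L^2(Q)$, let $Df$ solve the free wave equation with source $f$ and zero data. Let $\psi\in\cN_a$ and $f=-a\psi$. Then $\psi-Df$ is a free wave, equal to $-Df$ in $(0,T)\times\omega$. By \eqref{obs}, $|\psi|_{L^2(Q)}\le C|Df|_{L^2(Q)}$. Hence $\psi\mapsto f$ is injective and
$$|f|_{L^2(Q)}\le CM|Df|_{L^2(Q)}.$$
So $\kappa(a)$ is at most the number of singular values of $D$ that are not less than $1/(CM)$.

On an eigenmode of $-\Delta$ with eigenvalue $\lambda_n^2>0$, the operator $D$ equals
$$\frac1{2i\lambda_n}\big(e^{i\lambda_nt}\mathcal Ve^{-i\lambda_nt}-e^{-i\lambda_nt}\mathcal Ve^{i\lambda_nt}\big),\qquad \mathcal Vg(t)=\int_0^tg(s)ds,$$
and for $\lambda_n=0$ it equals $\mathcal V^2$. The $l$-th singular value of $\mathcal V$ is $O(1/l)$, so that of the above operator is at most $C/((1+\lambda_n)l)$. By Weyl's law and $N\ge2$,
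$$\kappa(a)\le\sum_{\lambda_n\le CM}\frac{CM}{1+\lambda_n}\le CM^N.$$

\subsection{Proof of assertion (2)}

We complexify $\cN_a$. Put $A=(1-\Delta)^{1/2}$, $q=1-a$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and
$$\mathfrak m=M^{\max\{N-1,7/3\}}\log^3M.$$
To a solution $\psi$ of \eqref{dual} we associate $v=(v_+,v_-)\in C([0,T];L^2(\T^N)^2)$, where $v_\sigma=\frac12(\psi-i\sigma A^{-1}\psi_t)$ for $\sigma=\pm1$. Then
\begin{equation}\label{half}
\partial_tv_\sigma=i\sigma Av_\sigma-\frac{i\sigma}2A^{-1}q(v_++v_-).
\end{equation}
Write $U(t)={\rm diag}(e^{itA},e^{-itA})$. Below, $\|\cdot\|$ is the $L^2$ norm or the corresponding operator norm, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

Let $p_\pm(t,x,\xi)$ be real and smooth, and homogeneous of degree $0$ for $|\xi|\ge1$. Let $E_\pm(t)$ be their Weyl quantizations. These are the self-adjoint operators with Fourier matrices $\widehat p_\pm(t,\xi'-\xi,(\xi+\xi')/2)$, where the hat denotes Fourier coefficients in $x$. Set $E={\rm diag}(E_+,E_-)$. Since $q$ is real, \eqref{half} gives
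\begin{equation}\label{energy}
\frac d{dt}(Ev,v)=\sum_\sigma\big((E_\sigma'+i\sigma[E_\sigma,A])v_\sigma,v_\sigma\big)+(Hv,v),
\end{equation}
where $H(t)$ has the blocks
$$H_{\sigma\sigma'}=-\frac i2\big(\sigma E_\sigma A^{-1}q-\sigma'qA^{-1}E_{\sigma'}\big).$$
Constants may depend on $p_\pm$, but not on $a$.

For $\lambda=1,2,4,\dots$, let $\Pi_\lambda$ be the projection onto the frequencies $\langle\xi\rangle\ge\lambda$. Put $H_\lambda=\Pi_\lambda H\Pi_\lambda-\Pi_{2\lambda}H\Pi_{2\lambda}$. This operator retains the matrix entries of $H$ with $\lambda\le\min\{\langle\xi\rangle,\langle\xi'\rangle\}<2\lambda$. Since $AE_\sigma A^{-1}$ is bounded,
\begin{equation}\label{easy}
\|\Pi_\lambda H\Pi_\lambda\|+\|H_\lambda\|\le CM/\lambda,\qquad {\rm rank}\,H_\lambda\le C\lambda^N.
\end{equation}

\begin{lemma}\label{HS}
If $N\ge3$, then for every interval $J\subset[0,T]$,
$$\Big\|\int_JU(-t)H_\lambda(t)U(t)dt\Big\|_{HS}^2\le CM^2\lambda^{N-3}|J|.$$
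\end{lemma}

\begin{proof}
The $(\xi',\xi)$ entry of $H_{\sigma\sigma'}$ is $\sum_{n\in\Z^N}c_n\,\widehat q(t,\eta-n)$, where $\eta=\xi'-\xi$ and
$$c_n=-\frac i2\Big(\sigma\frac{\widehat p_\sigma(t,n,\xi'-n/2)}{\langle\xi'-n\rangle}-\sigma'\frac{\widehat p_{\sigma'}(t,n,\xi+n/2)}{\langle\xi+n\rangle}\Big).$$
For the entries retained in $H_\lambda$ we have $|c_n|+|\partial_tc_n|\le C\langle n\rangle^{-N-1}w(\eta)$, with
$$w(\eta)=\lambda^{-1}\ \mbox{ if }\sigma\ne\sigma',\qquad w(\eta)=\lambda^{-2}\min\{\langle\eta\rangle,\lambda\}\ \mbox{ if }\sigma=\sigma'.$$
The second bound comes from the mean value theorem. Conjugation by $U(t)$ multiplies the entry by $e^{it\Theta}$, where $\Theta=\sigma'\langle\xi\rangle-\sigma\langle\xi+\eta\rangle$.

Fix $\eta$ and $r\in\Z$, and let $n(\eta,r)$ be the number of retained entries with $|\Theta-r|\le1$. We claim that
\begin{equation}\label{count}
w(\eta)^2n(\eta,r)\le C\lambda^{N-3}.
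\end{equation}
By symmetry we may count only the entries with $\langle\xi\rangle<2\lambda$. The function $\Theta$ is uniformly Lipschitz in $\xi$, so it suffices to bound the volume of the set
$$\big\{\xi\in\R^N\ \big|\ |\xi|\le C\lambda,\ \big|\sigma'|\xi|-\sigma|\xi+\eta|-r\big|\le C\big\}.$$
The case $\eta=0$ is immediate. Otherwise let $\rho=|\xi|$ and $s=|\xi+\eta|$, and let $\alpha$ be the angle between $\xi$ and $\eta$. For fixed $\rho$, the variable $s$ lies in an interval of bounded length, and
$$d(\cos\alpha)=\frac{s\,ds}{\rho|\eta|}\le\Big(\frac1\rho+\frac1{|\eta|}\Big)ds.$$
Since $N\ge3$, the distribution of $\cos\alpha$ on the unit sphere has bounded density. So the volume is at most
$$C\big(\lambda^{N-2}+\lambda^{N-1}/|\eta|\big)\times(\mbox{length of the range of }\rho).$$
This length is at most $C\lambda$ if $\sigma=\sigma'$, and at most $C\min\{|\eta|,\lambda\}$ if $\sigma\ne\sigma'$. This proves \eqref{count}.

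For a subinterval $J'\subset J$, put $g_\eta(\tau)=\int_{J'}e^{it\tau}\widehat q(t,\eta)dt$. By the one-dimensional Sobolev inequality and Plancherel's theorem,
$$\sum_\eta\sum_{r\in\Z}\sup_{|\tau-r|\le1}|g_\eta(\tau)|^2\le C|q|^2_{L^2(J\times\T^N)}\le CM^2|J|.$$
Together with \eqref{count}, this bounds the sum of $w(\eta)^2|g_{\eta-n}(\Theta)|^2$ over the retained entries by $CM^2\lambda^{N-3}|J|$, uniformly in $n$ and $J'$. Finally, write $c_n(t)=c_n(\inf J)+\int_{\inf J}^t\partial_tc_n$ and use Minkowski's inequality.
\end{proof}

\begin{lemma}\label{stopped}
Let $v^1,\dots,v^m$ solve \eqref{half}, and let $t_1,\dots,t_m\in[0,T]$. Suppose that
\begin{equation}\label{bessel}
\Big\|\sum_{j:\,t_j\ge t}z_jv^j(t)\Big\|^2\le2|z|^2,\qquad\forall\ z\in\mathbb C^m,\ t\in[0,T].
\end{equation}
Then
$$\Big|\sum_{j=1}^m\int_0^{t_j}(Hv^j,v^j)dt\Big|\le\frac m2+C\mathfrak m.$$
\end{lemma}

\begin{proof}
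Choose a dyadic $\lambda_1\in[C_1M,2C_1M]$, and write $H=\Pi_{\lambda_1}H\Pi_{\lambda_1}+\sum_{\lambda<\lambda_1}H_\lambda$. If $C_1$ is large, the first term contributes at most $m/6$, by \eqref{easy}. The trace norm of $H_\lambda$ is at most $CM\lambda^{N-1}$. Hence, by \eqref{bessel}, the terms with $\lambda<M^{2/3}$ contribute at most $CM^{(2N+1)/3}\le C\mathfrak m$.

There remain $O(\log M)$ values of $\lambda$. For each of them, divide the time axis into intervals of length
$$\ell=\frac{\lambda}{C_2M\log M}.$$
For each $j$, the last incomplete interval in $[0,t_j]$ contributes at most $C\ell M/\lambda$. If $C_2$ is large, the sum of these contributions over $j$ and $\lambda$ is at most $m/6$.

Now let $J=[s,s+\ell]\subset[0,T]$ be one of the intervals. For $t\in J$, define
$$S(t)z=U(-t)\Pi_\lambda\sum_{j:\,t_j\ge s+\ell}z_jv^j(t),\qquad\gamma(t)=S(t)S(t)^*.$$
By \eqref{half} and \eqref{bessel}, $\|S\|\le\sqrt2$ and $\|S'\|\le CM/\lambda\le C/\ell$. These operators have rank at most $m$, so
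$$\|\gamma\|_{HS}+\ell\|\gamma'\|_{HS}\le C\sqrt m.$$
The indices with $t_j\ge s+\ell$ contribute $\int_J{\rm tr}\big(U(-t)H_\lambda(t) U(t)\gamma(t)\big)dt$. Integrating by parts and using Lemma \ref{HS}, we bound this by $C(mM^2\lambda^{N-3}\ell)^{1/2}$. There are at most $T/\ell$ such intervals. Their total contribution is therefore at most
$$C\sum_{M^{2/3}\le\lambda<\lambda_1}\big(mM^3\lambda^{N-4}\log M\big)^{1/2}\le C(m\,\mathfrak m)^{1/2}\le\frac m6+C\mathfrak m.\qedhere$$
\end{proof}

We can now prove assertion (2). Let $k=\kappa(a)$, which is finite by assertion (1). Identify $\cN_a$ with the corresponding space of solutions of \eqref{half}, normed by $\|v(0)\|$.

\medskip
{\it Step 1. Few solutions are amplified.} Let $t_1$ be the first time in $[0,T]$ at which some unit vector $v^1\in\cN_a$ satisfies $\|v^1(t_1)\|^2=2$. Repeat this in the orthogonal complement of $v^1$, and continue as long as such a time exists. We obtain orthonormal $v^1,\dots,v^m$ and times $t_1\le\dots\le t_m$, possibly with $m=0$. Complete these vectors to an orthonormal basis, and set $t_j=T$ for $j>m$. By construction, \eqref{bessel} holds for this basis, and hence for each subfamily.

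Apply \eqref{energy} and Lemma \ref{stopped} with $E={\rm Id}$. This gives
$$m=\sum_{j\le m}\big(\|v^j(t_j)\|^2-1\big)\le\frac m2+C\mathfrak m,$$
so $m\le C\mathfrak m$.

\medskip
{\it Step 2. Few of the other solutions are invisible.} By the geometric optics condition and compactness, there is a real $\chi\in C_c^\infty((0,T)\times\omega)$ which vanishes identically on no ray. For $|\xi|\ge1$ and $e=-\sigma\xi/|\xi|$, set
$$p_\sigma(t,x,\xi)=\frac{\int_t^T\chi^2(s,x+(s-t)e)\,ds}{\int_0^T\chi^2(s,x+(s-t)e)\,ds}.$$
For $|\xi|<1$, interpolate smoothly between this formula and $1-t/T$. Then $E(0)={\rm Id}$ and $E(T)=0$. The principal symbol of $E'_\sigma+i\sigma[E_\sigma,A]$ is $(\partial_t+e\cdot\nabla_x)p_\sigma$, which is $\chi^2$ times a symbol of order $0$.

For an invisible solution, $\chi\psi=\chi\psi_t=0$. Hence $\chi v_\sigma=-\frac{i\sigma}2[\chi,A^{-1}]\psi_t$, and so $\|\chi v_\sigma\|\le C\|A^{-1}v\|$. The first term on the right of \eqref{energy} is thus bounded by $C\|A^{-1/2}v\|^2$. Put $k'=k-m$. By \eqref{bessel}, $\sum_{j>m}\|A^{-1/2}v^j(t)\|^2$ is at most twice the sum of the $k'$ largest eigenvalues of $A^{-1}$ on $L^2(\T^N)^2$. This sum is $O((k')^{1-1/N})$. Integrating \eqref{energy} over $(0,T)$, summing over $j>m$ and using Lemma \ref{stopped}, we find
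$$k'\le C(k')^{1-1/N}+\frac{k'}2+C\mathfrak m.$$
Hence $k'\le C\mathfrak m$, and assertion (2) follows.

\section{Proof of the lower bound}

\subsection{Notation and an energy estimate}

Write $P_a=\Delta-\partial_t^2-a$. We let it act componentwise on $\R^k$-valued functions $\Psi=(\psi_1,\dots,\psi_k)^\top$. Vectors carry the Euclidean norm and matrices the operator norm. We work on $I\times\Omega$, where $I$ is a fixed compact interval, large enough to contain all the time ranges chosen below.

Near each of the given boxes $B$ we use coordinates in which $B=\prod_l[-r_l,r_l]$, and we set
$$B^s=\prod_l[-r_l-s,r_l+s],\qquad\bB^s=[-s,T+s]\times\bigcup_BB^s.$$
Fix $d\in(0,1)$ so that the $B^{7d}$ are disjoint boxes in $\Omega$. Let $L_0=T+3+\max_{B,l} r_l$. For $i=1,2$, an {\it $i$-line} of $B$ is a line in space-time parallel to $(1,e_i)$ on which
$$|t-x_i|\le L_0\qquad\mbox{and}\qquad|x_l|\le r_l+d\ \mbox{ for }l\ne i.$$
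Choose smooth functions $0\le\eta_i^\pm(x_i)\le1$, supported where $|{\pm x_i}-r_i-5d|<d$ and equal to $1$ where $|{\pm x_i}-r_i-5d|\le d/2$. The {\it Gram matrices} of $\Psi$ are the $k\times k$ matrices
$$G_i^\pm(\gamma)=\int_\gamma\eta_i^\pm\Psi\Psi^\top dt,$$
where $\gamma$ runs over the $i$-lines of all the boxes. We also regard them as functions of $(t,x)$ which are constant along $i$-lines.

\begin{lemma}\label{cauchy}
Let $\mu\ge2$ and $\nu\ge\mu^2$, and put $|f|_s=\max_{|\alpha|\le s}\nu^{-|\alpha|}\sup|\partial^\alpha f|$. There is $s_0=s_0(N)$ with the following property. Let $a$ be smooth, and assume that
$$0\le a_*(x)\le\mu,\qquad|a-a_*|\le2,\qquad|\partial^\alpha a|\le\mu^{1+|\alpha|}\ \mbox{ for }|\alpha|\le s+s_0.$$
Let $P_ae=f$, with the Dirichlet condition and with Cauchy data $g$ at $t=0$. Suppose that $f$ and $g$ are smooth and vanish near $\Gamma$. Then, on any subinterval of $I$ containing $0$,
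$$|e|_s\le C_s\nu^{s_0}\big(|f|_{s+s_0}+|g|_{s+s_0}\big).$$
The constant $C_s$ depends only on $s$, $I$ and $\Omega$.
\end{lemma}

\begin{proof}
The function $a_*$ is nonnegative and independent of $t$. Hence the energy $\int(|e_t|^2+|\nabla e|^2+(1+a_*)|e|^2)dx$ satisfies Gronwall's inequality with a constant independent of $\mu$. Apply this successively to $\partial_t^je$. These derivatives satisfy the Dirichlet condition, and their initial data are computed from the equation. The commutator terms are $\partial_t^ia\,\partial_t^{j-i}e$ with $i\ge1$, and $|\partial_t^ia|\le\nu^i$. So each time derivative costs a factor $\nu$. Elliptic regularity for $\Delta e=e_{tt}+ae+f$ gives the same bounds for space derivatives. The Sobolev embedding costs a fixed number of derivatives.
\end{proof}

\subsection{Many almost invisible waves}

In this subsection functions depend on a large parameter $\lambda$. We call $f$ {\it moderate} if there is $C$ such that $|\partial^\alpha f|\le C_\alpha\lambda^{C(1+|\alpha|)}$ for all $\alpha$. We call it {\it negligible} if all its derivatives are $O(\lambda^{-n})$ for every $n$. A point $z$ is a {\it $j$-point} of $\Psi$ if $|\psi_j(z)|\ge\lambda^{-C}$ and all the other components of $\Psi$ vanish within distance $\lambda^{-C}$ of $z$. All constants and exponents are uniform in $j$ and over the families of points considered.

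\begin{proposition}\label{start}
Let $0<\eps\le1/2$. For all large $\lambda$ there are an integer $k$ with $c\lambda^{(1-\eps)(N-1)}\le k\le\lambda^N$, a function $a_*(x)$ with $0\le a_*\le C\lambda^{1+\eps}$, and moderate real functions $a$ and $\Psi=(\psi_1,\dots,\psi_k)^\top$, such that:

{\rm (i)} $|a-a_*|\le1/2$, and $P_a\Psi$ is negligible;

{\rm (ii)} $\Psi$ is supported in $I\times\bigcup_B(B^{6d}\setminus B^{4d})$;

{\rm (iii)} all the Gram matrices of $\Psi$ are at least $\lambda^{-C}{\rm Id}$.
\end{proposition}

Property (iii) will be obtained by adding very thin beams, one component at a time.

\begin{lemma}\label{wire}
Let $a$ and $\Psi$ be moderate, with $k\le\lambda^N$ and $P_a\Psi$ negligible. Let $e=\pm e_l$ and $\varphi=t-e\cdot x$, and let $J$ be a fixed compact interval. For each $j$, let $\cG_j$ be a family of segments parallel to $(1,e)$, lying on distinct lines, in a fixed compact subset of the interior of $I\times B^{7d}$. Assume that:
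\begin{itemize}
\item the ends of each segment of $\cG_j$ are $j$-points, which lie on opposite sides of the slab $\{x_l\in J\}$ at a distance from it bounded below;
\item segments with different indices $j$ are at least $\lambda^{-C}$ apart.
\end{itemize}
Then, for any $n$, there are fixed powers $\Lambda\ge\lambda^n$ and $c$ of $\lambda$, and moderate real functions $b$ and $W=(w_j)$, with the following properties. We have $|b|+|W|\le\lambda^{-n}$, and $P_{a+b}(\Psi+W)$ is negligible. Each $w_j$ is supported within distance $\lambda^{-n}$ of $\cG_j$. Finally,
\begin{equation}\label{crest}
|w_j-c\cos\Lambda\varphi|\le c/2\quad\mbox{at the points of the slab within distance }20/\Lambda\mbox{ of }\cG_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be a negative power of $\lambda$, much smaller than $\lambda^{-n}$ and than the distances between the families. As $\Psi$ is moderate, we may also arrange that $|\psi_j|\ge\lambda^{-C}$, and that the other components vanish, within distance $10\rho$ of the ends of $\cG_j$.

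Label the lines parallel to $(1,e)$ by $x-te\in\R^N$. Choose a maximal $\rho$-separated set of lines of $\cG_j$, with segments $\gamma_\iota$. Take moderate functions $\chi_\iota(x-te)$, supported within $3\rho$ of these lines, whose sum is $1$ within $\rho$ of the lines of $\cG_j$. With $D=\partial_t+e\cdot\nabla$, we have
$$P_a(e^{i\Lambda\varphi}X)=e^{i\Lambda\varphi}(P_aX-2i\Lambda DX).$$
Set $X_0=\chi_\iota$, and solve $2iDX_{m+1}=P_aX_m$ with zero data on a hyperplane $x_l={\rm const}$. The $X_m$ are supported in the same tube as $\chi_\iota$, and $|\partial^\alpha X_m|\le C_{\alpha,m}\lambda^{C(1+m+|\alpha|)}$. Take for $\Lambda$ a sufficiently high power of $\lambda$. By Borel's procedure, an asymptotic sum of ${\rm Re}\,e^{i\Lambda\varphi}\sum_m\Lambda^{-m}X_m$ gives a moderate function $w^\iota$ with
$$P_aw^\iota\ \mbox{ negligible},\qquad w^\iota=\chi_\iota\cos\Lambda\varphi+O(\lambda^{-1}).$$
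The tubes have bounded overlap.

Let $\vartheta_\iota(t)$ be a moderate cutoff, equal to $1$ on the time interval of $\gamma_\iota$ and supported within $\rho$ of it. Define
$$w_j=c\sum_\iota\vartheta_\iota w^\iota,\qquad f_j=c\sum_\iota[P_a,\vartheta_\iota]w^\iota.$$
Then $P_aw_j-f_j$ is negligible and \eqref{crest} holds. Moreover $f_j$ is supported within $10\rho$ of the ends of $\cG_j$. If $c$ is a sufficiently small power of $\lambda$, the function
$$b=\sum_j\frac{f_j}{\psi_j+w_j}$$
is well defined and moderate, and $|b|+|W|\le\lambda^{-n}$. On the support of $f_j$ all the other components of $\Psi+W$ vanish. Hence $b(\psi_j+w_j)=f_j$ for every $j$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{start}]
We treat the matrices $G_1^+$ of one box. The construction will take place close to the set
$$x_1=r_1+5d,\qquad|x_l|\le r_l+7d/2\quad(l\ge2).$$
The other cases are obtained by reflecting $x_1$ and by exchanging $x_1$ and $x_2$. The corresponding sets are disjoint, so we may add the resulting functions $\Psi$ and the nonconstant parts of the potentials.

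\medskip
{\it Step 1. A fixed configuration.} For $2\le l\le N$, let $Z_l$ be the set defined by
$$|t|\le L_l,\qquad x_1=r_1+5d,\qquad|x_i|=r_i+3d\ \ (2\le i<l),\qquad|x_i|\le r_i+2d\ \ (i\ge l).$$
Take $L_2=L_0+r_1+7$ and $L_{l+1}=L_l+2r_l+5$. For $l<N$, every line parallel to $(1,e_l)$ through $Z_l$ then meets $Z_{l+1}$ on both sides of $Z_l$.

To have the same property for $l=N$, let $Z_{N+1}$ be a suitable finite union of disjoint segments parallel to $(1,-e_N)$. We take each of them to cross one of the strips
$$x_1=r_1+5d,\qquad|x_i|=r_i+3d\ \ (2\le i<N),\qquad\big||x_N|-r_N-3d\big|\le d/4.$$
Prolong each of these segments at both ends into the region $d/4<\big||x_N|-r_N-3d\big|<d/2$. Do this so that all the end points have different space coordinates, and call these points {\it anchors}. Fix $\sigma>0$ much smaller than $d$, than the spatial distances between anchors, and than their distances to the strips.

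\medskip
{\it Step 2. Confined waves.} Take an anchor as the origin of space-time, and write $x=(x_1,x')$. Define
$$g(x_1)=-\lambda^\eps\int_0^{x_1}s\sin^2(\lambda s)\,ds,\qquad\phi(x_1)=e^{g(x_1)}\sin(\lambda x_1).$$
Then $\phi''=(V-\lambda^2)\phi$, where
$$V=-\lambda^{1+\eps}x_1\sin(2\lambda x_1)+g''+(g')^2.$$
For $|x_1|\le1$ we have $|V|\le M_0:=C\lambda^{1+\eps}$ and $g=-\lambda^\eps x_1^2/4+O(1)$. In particular, $\phi$ is negligible for $\sigma\le|x_1|\le1$.

Let $\rho=\lambda^{\eps-1}$. Choose $k\asymp\rho^{1-N}$ points $x'_j$ with $|x'_j|\le\sigma/2$ and mutual distances at least $10\rho$. Fix a real $h\in C_c^\infty(\{|x'|<1\})$ with $h(0)=1$. Let $h_j$ solve
$$\partial_t^2h_j-\Delta_{x'}h_j+(\lambda^2+M_0)h_j=0,\qquad h_j(0)=h\big((x'-x'_j)/\rho\big),\quad\partial_th_j(0)=0.$$
Up to a translation and a normalization, its Fourier transform is $\widehat h(\rho\xi)\cos\big(t\sqrt{\lambda^2+M_0+|\xi|^2}\big)$. For bounded $t$, the $\xi$-derivatives of order $m$ of this function are $O(\lambda^{-\eps m}\langle\rho\xi\rangle^{-n})$ for every $n$. Integration by parts shows that $h_j$ is negligible for $|x'|\ge\sigma$.

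The product $\phi h_j$ solves $P_{M_0+V}(\phi h_j)=0$. Multiply it by a fixed cutoff equal to $1$ on $[-\sigma,\sigma]^N$ and supported in $[-2\sigma,2\sigma]^N$. Multiply $V$ by a cutoff with values in $[0,1]$, equal to $1$ on the latter cube and supported in $[-3\sigma,3\sigma]^N$. Let $\psi_j$ be the sum of the truncated waves over all anchors, and let $a_*$ be $M_0$ plus the sum of the truncated potentials. Then $0\le a_*\le2M_0$, and $P_{a_*}\Psi$ is negligible.

Put $z_j=\big(0,(1+j/k)/\lambda,x'_j\big)\in\R^{1+N}$. By the finite speed of propagation for the $h_i$, the translate of any anchor by $z_j$ is a $j$-point. Also, the translates of the hyperplane $\{x_1=r_1+5d\}$ by different $z_j$ are at least $1/(k\lambda)$ apart.

\medskip
{\it Step 3. Adding beams.} Start with $a=a_*$. For $l=N+1,N,\dots,2$ in turn, we modify $(a,\Psi)$ so as to obtain the following property:
\begin{quote}
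$({\rm A}_l)$\quad For every $j$ and every $z\in Z_l+z_j$, the line through $z$ parallel to $(1,e_{l-1})$ contains a $j$-point within distance $1/\lambda$ of $z$.
\end{quote}

For $l=N+1$, apply Lemma \ref{wire} to each prolonged segment in turn, taking its translate by $z_j$ as $\cG_j$. The ends are $j$-points by Step 2. The phase is $\varphi=t+x_N$.

For $l\le N$, consider the lines parallel to $(1,e_l)$ through $Z_l+z_j$. They meet $Z_{l+1}+z_j$ on both sides, so $({\rm A}_{l+1})$ provides two $j$-points on each line. Let $\cG_j$ consist of the segments joining these points, and apply Lemma \ref{wire}. The phase is $\varphi=t-x_l$.

In both cases, the slab can be chosen to contain a fixed neighborhood of the relevant part of $Z_l+z_j$ for all $j$. Segments with different $j$ lie in the separated hyperplanes of Step 2. Before the step, $\Psi$ vanishes in a fixed neighborhood of $Z_l+z_j$. For $l=N+1$ this follows from the choice of $\sigma$. For $l\le N$ it holds because everything constructed earlier lies in $\{|x_l|\ge r_l+9d/4\}$. By \eqref{crest}, the points within $20/\Lambda$ of $Z_l+z_j$ at which $\cos\Lambda\varphi=1$ are therefore $j$-points. The derivative of $\varphi$ along $(1,e_{l-1})$ is $1$ or $2$, so $({\rm A}_l)$ holds.

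The number of applications of Lemma \ref{wire} is independent of $\lambda$. Taking $n$ large each time, we obtain (i) and (ii). Every $1$-line meets $Z_2+z_j$ for each $j$. By $({\rm A}_2)$, it contains an interval of length at least $\lambda^{-C}$ on which $\eta_1^+=1$, $|\psi_j|\ge\lambda^{-C}$, and the other components vanish. These intervals are disjoint for different $j$, and (iii) follows.
\end{proof}

\subsection{Cancelling the leakage}

The next lemma is one step of the iteration. Its constants are independent of the number $k$ of waves.

\begin{lemma}\label{step}
There are $K,S,A>1$, depending only on $N$, and $\mu_0$, depending on the geometric data, with the following property. Let $\mu\ge\mu_0$, $k\le\mu$ and $1/\mu\le\delta\le d$. Let $a$ be real and smooth, with $|a-a_*|\le1$ and $0\le a_*(x)\le\mu$. Let $\Psi$ be an $\R^k$-valued Dirichlet solution of $P_a\Psi=0$ in $I\times\Omega$, with Cauchy data $g\in C_c^\infty(\Omega)$ at $t=0$. Assume that
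\begin{itemize}
\item[{\rm (H1)}] $|\partial^\alpha a|+|\partial^\alpha g|\le\mu^{1+|\alpha|}$ for $|\alpha|\le S$;
\item[{\rm (H2)}] all the Gram matrices of $\Psi$ are at least $\mu^{-1}{\rm Id}$;
\item[{\rm (H3)}] $|\Psi|\le\mu^{-K}$ on $\bB^\delta$.
\end{itemize}
Then there are a real smooth $a'$ and an $\R^k$-valued Dirichlet solution $\Psi'$ of $P_{a'}\Psi'=0$, with data in $C_c^\infty(\Omega)$, which satisfy {\rm (H1)} and {\rm (H3)} with $(\mu^A,\delta/2)$ in place of $(\mu,\delta)$. Moreover,
\begin{equation}\label{close}
|a'-a|_{C^2(I\times\overline\Omega)}+|\Psi'-\Psi|_{C^2(I\times\overline\Omega)}\le1/\mu.
\end{equation}
\end{lemma}

\begin{proof}
Exponents denoted by $C$ depend only on $N$. Factors $C_s$ may depend on the geometric data and on the number $s$ of derivatives, but not on $\mu$, $k$ or $\delta$. Only finitely many derivatives are used, and $S$ is chosen at the end to allow for them.

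\medskip
{\it Step 1. The slowly varying coefficients.} By Lemma \ref{cauchy}, $|\partial^\alpha\Psi|\le C_\alpha\mu^{C+2|\alpha|}$. Using (H2) and the formula for the derivative of an inverse matrix, we can fix $\nu=\mu^C\ge\mu^2$ so that
$$|\Psi|_s+|(G_i^\pm)^{-1}|_s\le C_s\mu^C.$$
Put $\tau=\mu^{-K/2}$ and $Y=\Psi/\tau$. The interpolation inequality $|f|_{C^j}^2\le C_j|f|_{C^0}|f|_{C^{2j}}$ and (H3) give $|Y|_s\le C_s\mu^C$ on $\bB^\delta$.

Choose $\chi(x)$ equal to $0$ on the boxes $B^{2\delta/3}$ and to $1$ outside the boxes $B^{3\delta/4}$. Choose $\vartheta\in C_c^\infty(-\delta,T+\delta)$ equal to $1$ on $[-\delta/2,T+\delta/2]$. Let
$$\Sigma=[-\delta,T+\delta]\times\bigcup_B\big(B^{3\delta/4}\setminus{\rm int}\,B^{2\delta/3}\big).$$
For $i=1,2$, let $\mathcal T_i$ be the union over the boxes of the following set: the points of $I\times B^{6d}$ on those $i$-lines of $B$ whose spatial projection misses ${\rm int}\,B^{\delta/2}$.

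At each point of $\Sigma$, some coordinate satisfies $|x_l|\ge r_l+2\delta/3$, and one of the indices $i=1,2$ differs from $l$. We can therefore choose smooth functions $\zeta_i$, constant along $i$-lines and supported on the lines defining $\mathcal T_i$, such that
$$\zeta_1^2+\zeta_2^2\ge1\quad\mbox{on }\Sigma.$$
Since $\delta\ge1/\mu$, all these cutoffs may be taken with $|\cdot|_s\le C_s$.

\medskip
{\it Step 2. Profiles.} A profile is a smooth real scalar or vector function $f(t,x,\theta)$, with $\theta\in\T^2$. We write $\overline f$ for its mean in $\theta$, and we include $\theta$-derivatives in $|f|_s$. Let $\cP$ be the class of profiles such that
$$\overline f=0\qquad\mbox{and}\qquad\partial_{\theta_i}f=0\ \mbox{ outside }\mathcal T_i\quad(i=1,2).$$
Such profiles vanish outside $\mathcal T_1\cup\mathcal T_2$, and in particular on the boxes $B^{\delta/2}$. The class is preserved by differentiation, by multiplication with functions of $(t,x)$, and by $(f,f')\mapsto ff'-\overline{ff'}$.

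Let $\Lambda\ge\nu$, and write $f^\sharp(t,x)=f(t,x,\Lambda(t-x_1),\Lambda(t-x_2))$. With $D_i=\partial_t+\partial_{x_i}$, the chain rule gives
\begin{equation}\label{chain}
P_af^\sharp=(P_af+\Lambda\mathcal Lf)^\sharp,\qquad\mathcal L=-2D_1\partial_{\theta_1}-2D_2\partial_{\theta_2}-2\Lambda\partial_{\theta_1}\partial_{\theta_2}.
\end{equation}

For a vector profile $f\in\cP$, we now solve
\begin{equation}\label{solver}
\mathcal Lw=f+\beta\Psi
\end{equation}
for a vector profile $w\in\cP$ and a scalar profile $\beta\in\cP$. Write $f=f_1+f_2+f_{12}$, where $f_1$ is the mean of $f$ in $\theta_2$ and $f_2$ is its mean in $\theta_1$. Then $f_i$ is supported in $\mathcal T_i$, and $f_{12}$ is supported in $\mathcal T_1\cap\mathcal T_2$. On each $i$-line $\gamma$, put
$$\beta_i=-\eta_i^+\Psi^\top(G_i^+)^{-1}\int_\gamma f_i\,dt.$$
Here and below, integrals along lines are taken within $I\times B^{6d}$. By the definition of $G_i^+$, the integral of $f_i+\beta_i\Psi$ over $\gamma$ is zero. So this function has a primitive along $\gamma$, denoted by $D_i^{-1}(f_i+\beta_i\Psi)$, which is supported in $\mathcal T_i$. Let $\partial_{\theta_i}^{-1}$ be the primitive of mean zero, and set
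$$\beta=\beta_1+\beta_2,\qquad w=-\frac12\sum_{i=1}^2\partial_{\theta_i}^{-1}D_i^{-1}(f_i+\beta_i\Psi)-\frac1{2\Lambda}\partial_{\theta_1}^{-1}\partial_{\theta_2}^{-1}f_{12}.$$
This solves \eqref{solver}. The linear map $\mathcal S:f\mapsto(w,\beta)$ satisfies $|\mathcal Sf|_s\le C_s\mu^C|f|_s$, uniformly in $\Lambda$.

Next let $F(\theta)=\sqrt2\,(\cos\theta,\cos2\theta,\dots,\cos k\theta)^\top$, so that $\overline{FF^\top}={\rm Id}$. Put
$$\beta^0=-2\sum_{i=1}^2\zeta_i\,\eta_i^-\Psi^\top(G_i^-)^{-1}F'(\theta_i)\in\cP.$$
Let $w^0$ be the first component of $\mathcal S(\beta^0\Psi)$. The set $\Sigma$ lies between the supports of $\eta_i^-$ and $\eta_i^+$. Hence
\begin{equation}\label{carrier}
w^0=\zeta_1F(\theta_1)+\zeta_2F(\theta_2)\qquad\mbox{and}\qquad\overline{w^0(w^0)^\top}=(\zeta_1^2+\zeta_2^2)\,{\rm Id}\qquad\mbox{on }\Sigma.
\end{equation}

\medskip
{\it Step 3. An approximate fixed point.} Put $c=(\tau/\Lambda)^{1/2}$. We shall take $\Lambda=\mu^{C_1}$, and then $K$ so large that $\tau\le1/\Lambda$. In particular, $c\le1/\Lambda$. Given a vector profile $R\in\cP$ of size at most $\Lambda^{-1/2}$, define successively
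\begin{align*}
&(w,\beta')=\mathcal S(\beta^0\Psi+R),\qquad\beta^1=\beta^0+\beta',\\
&P_ae=\overline{\beta^1w},\quad\mbox{with zero Cauchy data at $t=0$ and the Dirichlet condition},\\
&\beta^2=w^\top\big(\overline{ww^\top}\big)^{-1}\,\vartheta\,[\Delta,\chi](Y+e),\qquad\beta=\beta^1+\beta^2,\\
&\Phi(R)=\tau\beta^1e+\tau\chi\beta^2(Y+e)+c\big(\beta w-\overline{\beta w}\big)-\Lambda^{-1}P_aw.
\end{align*}
The inverse matrix and the function $Y$ are needed only on $\Sigma$. We have $|w-w^0|_s\le C_s\mu^C|R|_s$. So if $C_1$ is large and $|R|_s\le\Lambda^{-1/2}$, then by \eqref{carrier} the inverse exists on $\Sigma$ and has $|\cdot|_s\le C_s$. Also $\Phi(R)\in\cP$.

The profiles $w$, $\beta^1$, $\beta^2$ and the function $e$ are obtained from $R$ by a fixed number of operations. These are products, averages, derivatives, the matrix inversion just discussed, $\mathcal S$, and the solution operator of Lemma \ref{cauchy}. On the sets considered, each is bounded and Lipschitz with constant $C_s\mu^C$, and loses a fixed number of derivatives. Each term of $\Phi$ carries an additional factor which is at most $1/\Lambda$. Hence there is $s_1=s_1(N)$ such that
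$$|\Phi(R)|_s\le C_s\mu^C\Lambda^{-1},\qquad|\Phi(R)-\Phi(\widetilde R)|_s\le C_s\mu^C\Lambda^{-1}|R-\widetilde R|_{s+s_1},$$
whenever $|R|_{s+s_1}$ and $|\widetilde R|_{s+s_1}$ are at most $\Lambda^{-1/2}$. The exponents $C$ here do not depend on $s$, $C_1$ or $K$. We now fix $C_1$ so that all the factors $C_s\mu^C$ above are at most $\Lambda^{1/4}$ for large $\mu$. For given integers $m$ and $s$, let $R=\Phi^m(0)$. Then, for large $\mu$,
\begin{equation}\label{picard}
|R|_{s+s_1}\le\Lambda^{-1/2},\qquad|R-\Phi(R)|_s\le\Lambda^{-m/2}.
\end{equation}

With the corresponding $w$, $\beta$ and $e$, set
$$b=c\Lambda\beta^\sharp,\qquad V=\chi(\Psi+\tau e)+cw^\sharp.$$
The function $V$ vanishes on $\bB^{\delta/2}$ and satisfies the Dirichlet condition. We compute $P_{a+b}V$ at the times where $\vartheta=1$. By construction, $\chi=1$ on the support of $\beta^1$, and $\overline{\beta^2w}=[\Delta,\chi](Y+e)$. Using \eqref{chain}, \eqref{solver} and $c^2\Lambda=\tau$, we get
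\begin{align*}
P_a\big(\chi(\Psi+\tau e)\big)&=\tau[\Delta,\chi](Y+e)+\tau\overline{\beta^1w}=\tau\overline{\beta w},\\
P_a(cw^\sharp)&=c\Lambda\big(\beta^1\Psi+R+\Lambda^{-1}P_aw\big)^\sharp,\\
bV&=\tau\overline{\beta w}+c\Lambda\big(\beta^1\Psi+\tau\beta^1e+\tau\chi\beta^2(Y+e)+c(\beta w-\overline{\beta w})\big)^\sharp.
\end{align*}
Therefore
\begin{equation}\label{residual}
P_{a+b}V=c\Lambda\big(R-\Phi(R)\big)^\sharp\qquad\mbox{for }-\delta/2\le t\le T+\delta/2.
\end{equation}

\medskip
{\it Step 4. Smoothing.} The Cauchy data of $V$ at $t=0$ are $g+g_1$, where $g_1$ denotes the data of $(\chi-1)\Psi+cw^\sharp$. Both $b$ and $g_1$ have compact support, and
$$|\partial^\alpha b|+|\partial^\alpha g_1|\le C_s\tau^{1/2}\Lambda^{C+2|\alpha|}\qquad\mbox{for }|\alpha|<s.$$
Mollify them at the scale $\Lambda^{-3}$. Use real, smooth, compactly supported kernels of integral $1$ whose moments of orders $1,\dots,s$ vanish. The results $\widetilde b$ and $\widetilde g_1$ satisfy
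\begin{align}
|\partial^\alpha\widetilde b|+|\partial^\alpha\widetilde g_1|&\le C_{s,\alpha}\tau^{1/2}\Lambda^{C+3|\alpha|}\quad\mbox{for all }\alpha,\label{m1}\\
|\widetilde b-b|_{C^{s_0}}+|\widetilde g_1-g_1|_{C^{s_0}}&\le C_s\Lambda^{C-s}.\label{m2}
\end{align}
Let $a'=a+\widetilde b$, and let $\Psi'$ solve $P_{a'}\Psi'=0$ with the data $g+\widetilde g_1$. Put $A=4C_1$, so that $\mu^A=\Lambda^4$.

We first choose $K$. If $K$ is large, then \eqref{m1} gives (H1) with $\mu^A$ for large $\mu$. The difference $\Psi'-\Psi$ has the data $\widetilde g_1$ and solves $P_{a'}(\Psi'-\Psi)=\widetilde b\Psi$. By Lemma \ref{cauchy} and \eqref{m1}, the left side of \eqref{close} is at most $C_s\tau^{1/2}\Lambda^C$. So \eqref{close} holds for a suitable $K=K(N)$ and large $\mu$.

We next choose $m$ and $s$. We have
$$P_{a'}(\Psi'-V)=-P_{a+b}V+(\widetilde b-b)V,$$
with the data $\widetilde g_1-g_1$. Apply Lemma \ref{cauchy} on $[-\delta/2,T+\delta/2]$, and use \eqref{picard}, \eqref{residual} and \eqref{m2}. On this interval,
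$$|\Psi'-V|\le C_s\Lambda^C\big(\Lambda^{-m/2}+\Lambda^{-s}\big).$$
If $m$ and $s$ are large, depending only on $N$, the right side is at most $\Lambda^{-4K}$ for large $\mu$. Since $V=0$ on $\bB^{\delta/2}$, this is (H3) for $(\mu^A,\delta/2)$.

Finally, take $S$ large enough for all the derivatives used above, and then take $\mu_0$ large. The choice of $S$ is not circular, because \eqref{m1} holds for derivatives of every order.
\end{proof}

\subsection{Proof of assertion (3)}

Take $a_*$, $a$ and $\Psi$ from Proposition \ref{start}. Put $a^{(0)}=a$, and let $\Psi^{(0)}$ be the exact solution of $P_a\Psi^{(0)}=0$ with the same Cauchy data as $\Psi$ at $t=0$. By Lemma \ref{cauchy}, $\sup|\Psi^{(0)}-\Psi|=O(\lambda^{-n})$ for every $n$.

Let $\mu$ be a fixed power of $\lambda$. We take it so high that, for large $\lambda$, (H1) holds, $k\le\mu$, $a_*\le\mu$, and the Gram matrices of $\Psi^{(0)}$ are at least $4\mu^{-1}{\rm Id}$. Since $\Psi=0$ on $\bB^d$, (H3) also holds for large $\lambda$, with $\delta=d$.

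Apply Lemma \ref{step} repeatedly, with the parameters $\mu^{A^n}$ and $2^{-n}d$ for $n=0,1,\dots$. By \eqref{close}, the total change of the potential and of the solution in $C^2$ is at most $2/\mu$. So the condition $|a^{(n)}-a_*|\le1$ persists. For a unit vector $\xi\in\R^k$, the quantity
$$(\xi^\top G_i^\pm\xi)^{1/2}=\Big(\int_\gamma\eta_i^\pm|\xi\cdot\Psi^{(n)}|^2dt\Big)^{1/2}$$
is initially at least $2\mu^{-1/2}$, and it changes by at most $C/\mu$. So (H2) persists as well.

The sequence $(a^{(n)},\Psi^{(n)})$ therefore converges in $C^2$ to a real pair $(a^{(\infty)},\Psi^{(\infty)})$. The components of $\Psi^{(\infty)}$ solve \eqref{dual} with the potential $a^{(\infty)}$. By (H3), they vanish on $[0,T]\times\bigcup_BB$, so they are invisible. They are linearly independent, because the Gram matrices are positive definite. By uniqueness for the Cauchy problem, they remain independent on $Q$. Thus
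$$|a^{(\infty)}|_{L^\infty(Q)}\le C\lambda^{1+\eps},\qquad\k(a^{(\infty)})\ge c\lambda^{(1-\eps)(N-1)}.$$
Given a large $M$, choose $\lambda$ so that $C\lambda^{1+\eps}=M$. Since $\eps\in(0,1/2]$ is arbitrary, assertion (3) follows. This completes the proof of Theorem \ref{main}.

\end{document}
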